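# PAC-Bayesian Error Bounds for Gaussian Process Classification without the Log-Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeger (2002) bounded the generalisation error of Gaussian process (GP) Gibbs classifiers through the relative entropy between posterior and prior. This quantity contains a log-determinant, which diverges when the posterior variance in any direction tends to zero. We prove that the log-determinant is unnecessary. The terms of the $k$ most contracted directions can be deleted from the relative entropy, with the rest keeping coefficient one, at a price that does not depend on the deleted variances. Consequently the gap between generalisation and training error is $O(\sqrt{(\|\boldsymbol\mu\|^2+d+\log(2/\delta))/n})$, where $\|\boldsymbol\mu\|$ is the Hilbert space norm of the posterior mean and $d$ is the effective dimension. The bound is distribution-free. It covers the usual Gaussian approximations, their degenerate limits, and the exact Bayesian posterior under any log-concave likelihood. We give lower bounds, and a task on which our certificate is $O(\log n/n)$ while the classical one is $\Omega(1/\log n)$ for every posterior. The proof represents a posterior draw exactly as a linear combination of a few functions whose joint law is close to that of independent prior draws.

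**Keywords:** Gaussian Processes, PAC-Bayesian Bounds, Gibbs Classifier, Effective Dimension, VC Dimension, Log-Concavity.

## 1. Introduction

A PAC-Bayesian bound charges a learning method for the information that its posterior has gained over its prior. In Gaussian process classification (GPC), the charge has two sources: the movement of the mean and the contraction of the covariance. If the variance in some direction shrinks by a factor $s$, the bound of Seeger (2002) pays about $\frac12\log(1/s)$. A direction which the data have already determined thus becomes ever more expensive as the sample grows.

We show that the cost of such a direction saturates. The reason is that a GP prior lives on a linear space. Among the linear combinations of $k+1$ independent prior draws, there is always one that satisfies $k$ given homogeneous linear constraints, even if the constraints are chosen after seeing the data. Once the draws are fixed, these combinations form a class of VC dimension at most $k+1$. We turn this observation into a bound that applies to the same classifiers as Seeger's, with the same empirical error and no assumption on the data distribution.

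The rest of this section fixes the setting, reviews earlier bounds and states a general theorem, which is proved in Appendix A. Section 2 derives the main result, Theorem 4. Section 3 specialises it to concrete methods. Section 4 compares it with relative entropy bounds and gives lower bounds, and Section 5 discusses its limits. Appendix B collects the notation.

### 1.1 The Setting. Gaussian Process Posteriors

The sample $S=\{(\boldsymbol x_i,t_i)\}_{i=1}^n$ is drawn i.i.d. from an unknown distribution on $\mathcal X\times\{-1,+1\}$. The prior is a zero-mean, jointly measurable Gaussian process $y(\boldsymbol x,\omega)$ on a probability space $(\Omega,P)$, with kernel $K$. For a distribution $Q$ over functions, the Gibbs classifier has errors

$$
\mathrm{emp}(Q)=\frac1n\sum_{i=1}^n\Pr_{y\sim Q}\{t_i\,y(\boldsymbol x_i)\le0\},\qquad
\mathrm{gen}(Q)=\mathrm E_{(\boldsymbol x,t)}\Pr_{y\sim Q}\{t\,y(\boldsymbol x)\le0\}.
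$$

Let $Z\subset\mathcal X$ be finite, with kernel matrix of rank $r$. Whitening $y(Z)$ gives a vector $\boldsymbol w\in\mathbb R^r$ whose law under $P$ is the standard normal law $\gamma$. Then

$$
y=\boldsymbol h^T\boldsymbol w+y^\perp,\qquad \boldsymbol h(\boldsymbol x)=\mathrm E_P[y(\boldsymbol x)\boldsymbol w],
$$

where the Gaussian process $y^\perp$ is independent of $\boldsymbol w$. A *posterior* $Q$ is obtained by replacing the law of $\boldsymbol w$ by any distribution $\nu$, keeping $y^\perp$ independent and unchanged. Both $Z$ and $\nu$ may depend on $S$.

Let $\boldsymbol\mu$ and $\boldsymbol\Sigma$ be the mean and covariance of $\nu$, and let $0\le s_1\le\dots\le s_r$ be the eigenvalues of $\boldsymbol\Sigma$. The number $\|\boldsymbol\mu\|$ is the norm of the mean function in the reproducing kernel Hilbert space (RKHS) of $K$. If $\boldsymbol\Sigma\preceq\boldsymbol I$, the *effective dimension* is $d=\operatorname{tr}(\boldsymbol I-\boldsymbol\Sigma)$.

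We call $Q$ *Gaussian* if $\nu$ is Gaussian, possibly degenerate. We call it *log-concave* if $\nu$ has a log-concave density with respect to $\gamma$. Seeger considers non-degenerate Gaussian posteriors for which $Z$ is the set of training inputs and $y(Z)\sim N(\boldsymbol K_S\hat{\boldsymbol\alpha},\boldsymbol\Sigma_S)$. There $\|\boldsymbol\mu\|^2=\hat{\boldsymbol\alpha}^T\boldsymbol K_S\hat{\boldsymbol\alpha}$, and the $s_j$ are the eigenvalues of $\boldsymbol K_S^{-1}\boldsymbol\Sigma_S$.

### 1.2 The Relative Entropy Bound and Its Successors

Building on McAllester (1999), Seeger (2002, Theorems 1 and 2) shows that with probability at least $1-\delta$, all $Q$ satisfy

$$
n\,\mathrm D^+_{\rm Ber}[\mathrm{emp}(Q)\,\|\,\mathrm{gen}(Q)]\le \mathrm D[Q\|P]+\log\frac{n+1}{\delta}. \tag{1}
$$

Here $\mathrm D^+_{\rm Ber}[q\|p]$ is the Bernoulli relative entropy if $q<p$, and zero otherwise. For Gaussian $Q$,

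$$
\mathrm D[Q\|P]=\frac12\|\boldsymbol\mu\|^2+\frac12\sum_{j=1}^r\psi(s_j),\qquad \psi(s)=s-1-\log s. \tag{2}
$$

Maurer (2004) replaced $n+1$ by $2\sqrt n$. Catoni (2007), Germain et al. (2009) and Jang et al. (2023) use other measures of discrepancy on the left. Foong et al. (2021) show that no choice of convex discrepancy in the generic theorem of Germain et al. beats (1) with $n+1$ replaced by $1$. All these bounds retain (2), as do the GP bounds of Reeb et al. (2018) and Chugg et al. (2023).

Other work changes the complexity term. Audibert and Bousquet (2007) combine relative entropies with chaining. Kuzborskij et al. (2024) use a different divergence, which still requires a density $dQ/dP$. Amit et al. (2022) use total variation for VC classes and a Wasserstein distance under a Lipschitz condition; see also Beck et al. (2026) for transport costs. In GPC the VC dimension is typically infinite and the loss is discontinuous.

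The closest result in aim is that of Flynn (2025). For the excess risk of well-specified, fixed-design GP regression, he replaces the log-determinant by a quantity of the order of the effective dimension. We know of no corresponding distribution-free certificate for classification.

### 1.3 A PAC-Bayesian Theorem for Spans of Prior Draws

Fix a posterior $Q$ and an integer $m\ge1$. Draw independently $\boldsymbol w\sim\nu$, a uniform unit vector $\boldsymbol a\in\mathbb R^m$, and a standard normal matrix $\boldsymbol\Xi\in\mathbb R^{r\times m}$. Define

$$
\boldsymbol G=\boldsymbol w\boldsymbol a^T+\boldsymbol\Xi(\boldsymbol I-\boldsymbol a\boldsymbol a^T),\qquad
\mathrm D_m[Q]=\mathrm D[\mathrm{law}(\boldsymbol G)\,\|\,\gamma]. \tag{3}
$$

The matrix $\boldsymbol G$ mixes one posterior draw with $m-1$ prior draws by a random rotation, and $\boldsymbol G\boldsymbol a=\boldsymbol w$. Conditionally on $\boldsymbol a$, its relative entropy is $\mathrm D[Q\|P]$. Hence $\mathrm D_m[Q]\le\mathrm D[Q\|P]$ by convexity. We will see that $\mathrm D_m[Q]$ can be finite even when $Q$ is singular with respect to $P$.

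The price of using $m$ draws is

$$
R(m,B,q)=m\log\left(2+\min\left\{\frac{1+B/m}{q},\ \frac nm\right\}\right), \tag{4}
$$

where the first entry of the minimum is infinite if $q=0$.

**Theorem 1** *There is a universal constant $C$ with the following property. For every prior, data distribution and $\delta\in(0,1)$, with probability at least $1-\delta$, the bounds*

$$
n\,\mathrm D^+_{\rm Ber}\big[\mathrm{emp}(Q)\,\|\,\min\{\mathrm{gen}(Q),\tfrac12\}\big]\le B+C\,R(m,B,\mathrm{emp}(Q)), \tag{5}
$$

$$
\mathrm{gen}(Q)\le\mathrm{emp}(Q)+C\sqrt{(B+m)/n} \tag{6}
$$

*hold simultaneously for all posteriors $Q$, all $m\ge1$ and all $B\ge\mathrm D_m[Q]+\log(1/\delta)$.*

Whenever inverting (5) gives a value below $1/2$, that value bounds $\mathrm{gen}(Q)$.

The proof applies a change of measure to a random hypothesis class, an idea developed in general form by Dupuis et al. (2024). Our class is the span of $m$ prior draws. This is related to the random projections used for margin bounds (Arriaga and Vempala, 2006; Larsen and Schalburg, 2025). Those projections approximate a classifier, whereas (3) reproduces the law of the Gibbs classifier exactly.

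## 2. The Bound for Gaussian Process Classification

To use Theorem 1 we need estimates of $\mathrm D_m[Q]$. Section 2.1 gives one for arbitrary posteriors and Section 2.2 gives one for log-concave posteriors. The main result follows in Section 2.3.

### 2.1 Removing a Subspace from the Relative Entropy

With $k+2$ draws, the relative entropy on any $k$-dimensional subspace can be replaced by a second moment.

**Lemma 2** *In any orthonormal coordinates, split $\boldsymbol w=(\boldsymbol w_1,\boldsymbol w_2)\in\mathbb R^k\times\mathbb R^{r-k}$. Then*

$$
\mathrm D_{k+2}[Q]\le\frac12\mathrm E\|\boldsymbol w_1\|^2+\mathrm E\,\mathrm D[\mathrm{law}(\boldsymbol w_2\mid\boldsymbol w_1)\,\|\,\gamma]+\frac12\log(2k+2).
$$

**Proof** The case $k=0$ follows from $\mathrm D_2[Q]\le\mathrm D[Q\|P]$, so let $k\ge1$. Split the rows of $\boldsymbol G$ into $\boldsymbol G_1,\boldsymbol G_2$, and let $\pi_{\boldsymbol u}$ be the law of $\boldsymbol u\boldsymbol a^T+\boldsymbol\Xi_1(\boldsymbol I-\boldsymbol a\boldsymbol a^T)$. Convexity and the chain rule give

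$$
\mathrm D_{k+2}[Q]\le\mathrm E\,\mathrm D[\pi_{\boldsymbol w_1}\|\gamma]+\mathrm E\,\mathrm D[\mathrm{law}(\boldsymbol G_2\mid\boldsymbol G_1,\boldsymbol w_1,\boldsymbol a)\,\|\,\gamma].
$$

Rotating $\boldsymbol a$ to the first coordinate vector identifies the second term with $\mathrm E\,\mathrm D[\mathrm{law}(\boldsymbol w_2\mid\boldsymbol w_1)\|\gamma]$. It remains to prove, for every $\boldsymbol u$, that

$$
\mathrm D[\pi_{\boldsymbol u}\|\gamma]\le\tfrac12\|\boldsymbol u\|^2+\tfrac12\log(2k+2). \tag{7}
$$

Suppose for the moment that $\boldsymbol u$ is standard normal. Then $\boldsymbol G_1$ is standard normal and independent of $\boldsymbol a$, and $\boldsymbol u=\boldsymbol G_1\boldsymbol a$. The projection of a uniform unit vector of $\mathbb R^{k+2}$ onto $k$ coordinates is uniform on the unit ball, whose volume is $V_k=\pi^{k/2}/\Gamma(k/2+1)$. Given $\boldsymbol G_1$, the vector $\boldsymbol u$ is therefore uniform on an ellipsoid of volume $V_k|\boldsymbol G_1\boldsymbol G_1^T|^{1/2}$. By Bayes' rule, for almost every $\boldsymbol u$,

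$$
\frac{d\pi_{\boldsymbol u}}{d\gamma}(\boldsymbol G_1)\le\frac{(2\pi)^{k/2}e^{\|\boldsymbol u\|^2/2}}{V_k\,|\boldsymbol G_1\boldsymbol G_1^T|^{1/2}}.
$$

Under $\pi_{\boldsymbol u}$, the matrix $\boldsymbol G_1\boldsymbol G_1^T$ is $\boldsymbol u\boldsymbol u^T$ plus a Wishart matrix with $k+1$ degrees of freedom. The determinant of the latter is a product of independent variables $\chi^2_2,\dots,\chi^2_{k+1}$. Thus

$$
\mathrm E_{\pi_{\boldsymbol u}}|\boldsymbol G_1\boldsymbol G_1^T|^{-1/2}\le\prod_{i=2}^{k+1}\frac{\Gamma((i-1)/2)}{\sqrt2\,\Gamma(i/2)}=\frac{2^{-k/2}\sqrt\pi}{\Gamma((k+1)/2)}.
$$

Jensen's inequality and $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ now give

$$
\mathrm D[\pi_{\boldsymbol u}\|\gamma]\le\frac{\|\boldsymbol u\|^2}2+\log\frac{\sqrt\pi\,\Gamma(k/2+1)}{\Gamma((k+1)/2)}\le\frac{\|\boldsymbol u\|^2}2+\frac12\log\frac{\pi(k+1)}2.
$$

This proves (7) almost everywhere. It extends to every $\boldsymbol u$ because $\boldsymbol u\mapsto\pi_{\boldsymbol u}$ is weakly continuous and relative entropy is weakly lower semicontinuous. ∎

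### 2.2 Log-Concave Posteriors

For a log-concave posterior, the first two moments control $\mathrm D_m[Q]$.

**Lemma 3** *If $Q$ is log-concave, then $\boldsymbol\Sigma\preceq\boldsymbol I$, and for every $m\ge d+3$,*

$$
\mathrm D_m[Q]\le\|\boldsymbol\mu\|^2+\tfrac12d+\tfrac12\log m.
$$

The three steps of the proof adapt known devices: the covariance evolution of stochastic localisation (Eldan, 2013), the comparison of the maximum and entropy of a log-concave density (compare Fradelizi, 1997), and the second moment method for spiked matrices (e.g., Perry et al., 2018).

**Proof** Write $L=d\nu/d\gamma$. A density proportional to $e^{-\kappa\|\boldsymbol w\|^2/2}$ times a log-concave function has covariance at most $\boldsymbol I/\kappa$ (Brascamp and Lieb, 1976). Hence $\boldsymbol\Sigma\preceq\boldsymbol I$. The same holds for all exponential tilts of $\nu$, so

$$
\mathrm E_\nu e^{\boldsymbol u^T\boldsymbol w}\le\exp\big(\boldsymbol u^T\boldsymbol\mu+\tfrac12\|\boldsymbol u\|^2\big). \tag{8}
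$$

*Step 1: entropy after smoothing.* Let $\boldsymbol\xi\sim\gamma$ be independent of $\boldsymbol w$. Let $J(\tau)$ be the mutual information between $\boldsymbol w$ and $\sqrt\tau\boldsymbol w+\boldsymbol\xi$, and let $\boldsymbol A_\tau$ be the conditional covariance of $\boldsymbol w$ given this observation. We use the identities

$$
J'(\tau)=\tfrac12\mathrm E\operatorname{tr}\boldsymbol A_\tau,\qquad \frac{d}{d\tau}\mathrm E\operatorname{tr}\boldsymbol A_\tau=-\mathrm E\operatorname{tr}\boldsymbol A_\tau^2
$$

(Guo et al., 2005; Payaró and Palomar, 2009). The Brascamp–Lieb inequality gives $\boldsymbol A_\tau\preceq\boldsymbol I/(1+\tau)$. Therefore $(1+\tau)\mathrm E\operatorname{tr}\boldsymbol A_\tau$ is nondecreasing, and $J(\tau)\ge\frac12(r-d)\log(1+\tau)$.

For $|\rho|<1$, let $\nu_\rho$ be the law of $\rho\boldsymbol w+\sqrt{1-\rho^2}\,\boldsymbol\xi$. With $\tau=\rho^2/(1-\rho^2)$, its differential entropy minus that of $\gamma$ is

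$$
J(\tau)+\tfrac r2\log(1-\rho^2)\ge\tfrac d2\log(1-\rho^2).
$$

Its second moment is $r+\rho^2(\|\boldsymbol\mu\|^2-d)$. Consequently

$$
\mathrm D[\nu_\rho\|\gamma]\le-\tfrac d2\log(1-\rho^2)+\tfrac12\rho^2(\|\boldsymbol\mu\|^2-d). \tag{9}
$$

*Step 2: a pointwise bound.* The density of $\nu_\rho$ with respect to $\gamma$ is $L_\rho(\boldsymbol u)=\mathrm E\,L(\rho\boldsymbol u+\sqrt{1-\rho^2}\,\boldsymbol\xi)$. It is positive and smooth, and log-concave by Prékopa's theorem. Thus

$$
\log L_\rho(\boldsymbol u)\le\log L_\rho(\boldsymbol z)+(\boldsymbol u-\boldsymbol z)^T\nabla\log L_\rho(\boldsymbol z).
$$

Average over $\boldsymbol z\sim\nu_\rho$. The Lebesgue density of $\nu_\rho$ and its gradient decay rapidly, so integration by parts gives

$$
\mathrm E\,\nabla\log L_\rho(\boldsymbol z)=\rho\boldsymbol\mu,\qquad \mathrm E\,\boldsymbol z^T\nabla\log L_\rho(\boldsymbol z)=\mathrm E\|\boldsymbol z\|^2-r=\rho^2(\|\boldsymbol\mu\|^2-d).
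$$

With (9), we obtain

$$
\log L_\rho(\boldsymbol u)\le-\tfrac d2\log(1-\rho^2)+\rho\,\boldsymbol\mu^T\boldsymbol u+\tfrac12\rho^2(d-\|\boldsymbol\mu\|^2).
$$

By (8), it follows that $\mathrm E_\nu L_\rho\le(1-\rho^2)^{-d/2}\exp(\|\boldsymbol\mu\|^2+d/2)$.

*Step 3: the second moment.* The matrix in (3) has density $\Lambda(\boldsymbol G)=\mathrm E_{\boldsymbol a}L(\boldsymbol G\boldsymbol a)$ with respect to $\gamma$. Let $\boldsymbol a'$ be an independent copy of $\boldsymbol a$ and put $\rho=\boldsymbol a^T\boldsymbol a'$. Jensen's inequality gives

$$
e^{\mathrm D_m[Q]}\le\mathrm E_\gamma\Lambda^2=\mathrm E_\rho\,\mathrm E_\nu L_\rho.
$$

The density of $\rho$ on $(-1,1)$ is at most $\sqrt{m/(2\pi)}\,(1-\rho^2)^{(m-3)/2}$. Since $m-3\ge d$, the last expectation is at most $\sqrt m\,\exp(\|\boldsymbol\mu\|^2+d/2)$. ∎

### 2.3 Main Result

For a Gaussian posterior, define

$$
B_k=\frac12\|\boldsymbol\mu\|^2+\frac12\sum_{j>k}\psi(s_j)+\log\frac1\delta,\qquad
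\mathcal C(Q)=\|\boldsymbol\mu\|^2+\sum_{j=1}^r(1-\sqrt{s_j})^2.
$$

Apart from the confidence term, $B_k$ is the relative entropy (2) with the $k$ smallest eigenvalues left out.

**Theorem 4 (GPC bound without the log-determinant)** *There is a universal constant $C$ such that, for every GP prior, data distribution and $\delta\in(0,1)$, the following hold simultaneously with probability at least $1-\delta$.*

*(a) For every Gaussian posterior and every integer $0\le k\le\#\{j:s_j\le1\}$,*

$$
n\,\mathrm D^+_{\rm Ber}\big[\mathrm{emp}(Q)\,\|\,\min\{\mathrm{gen}(Q),\tfrac12\}\big]\le B_k+C\,R(k+1,B_k,\mathrm{emp}(Q)). \tag{10}
$$

*(b) For every Gaussian posterior,*

$$
\mathrm{gen}(Q)\le\mathrm{emp}(Q)+C\sqrt{\frac{\mathcal C(Q)+\log(2/\delta)}n}. \tag{11}
$$

*(c) For every log-concave posterior, and every Gaussian posterior with $\boldsymbol\Sigma\preceq\boldsymbol I$,*

$$
\mathrm{gen}(Q)\le\mathrm{emp}(Q)+C\sqrt{\frac{\|\boldsymbol\mu\|^2+d+\log(2/\delta)}n}. \tag{12}
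$$

**Proof** We work on the event of Theorem 1.

For (a), put $m=k+2$ and apply Lemma 2 in the eigenbasis of $\boldsymbol\Sigma$, where $\boldsymbol w_1$ and $\boldsymbol w_2$ are independent. This gives

$$
\mathrm D_m[Q]+\log\frac1\delta\le B_k+\frac12\sum_{j\le k}s_j+\frac12\log(2k+2)\le B_k+m.
$$

Use (5) with $B=B_k+m$. Both $m$ and $R(m,B_k+m,q)$ are at most $4R(k+1,B_k,q)$.

For (b), write

$$
\psi(s)=(1-\sqrt s)^2+2\psi(\sqrt s),\qquad 0\le\psi(x)\le(1-x)^2/x. \tag{13}
$$

Hence $\psi(s)\le5(1-\sqrt s)^2$ for $s\ge1/4$, while $1\le4(1-\sqrt s)^2$ for $s<1/4$. With $k=\#\{j:s_j<1/4\}$, we get $B_k+2m\le8\,\mathcal C(Q)+4+\log(1/\delta)$. Now apply (6).

For (c), the Gaussian case follows from (b), since $(1-\sqrt s)^2\le1-s$ on $[0,1]$. In the log-concave case, Lemma 3 permits $m=\lceil d\rceil+3$ and $B=\|\boldsymbol\mu\|^2+m+\log(1/\delta)$ in both (5) and (6). ∎

In (10) the retained part of the relative entropy has coefficient one, and $k$ may be chosen after seeing the data. The deleted variances may be zero.

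By (13), $\mathcal C(Q)\le2\,\mathrm D[Q\|P]$ for every Gaussian posterior. There is no reverse inequality: as $s_j\to0$, its contribution tends to $1$ in $\mathcal C(Q)$ and to infinity in (2). The quantity $\mathcal C(Q)$ is also the squared 2-Wasserstein distance between $\nu$ and $\gamma$.

## 3. Applications to Concrete Methods

We first evaluate the bound for the two methods analysed by Seeger. We then treat exact inference and continuous selection of kernel weights, which his GPC theorem does not cover. In Sections 3.1–3.3, $Z$ is the set of training inputs and $\boldsymbol K_S$ is positive definite.

### 3.1 Laplace Approximation

Here $\boldsymbol\Sigma_S=(\boldsymbol K_S^{-1}+\boldsymbol\Pi)^{-1}$, where the diagonal matrix $\boldsymbol\Pi$ is the negative Hessian of the log-likelihood at the posterior mode. Put $\boldsymbol A=\boldsymbol I+\boldsymbol\Pi^{1/2}\boldsymbol K_S\boldsymbol\Pi^{1/2}$. The $s_j$ are the eigenvalues of $\boldsymbol A^{-1}$, so $d=n-\operatorname{tr}\boldsymbol A^{-1}$ and

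$$
2\,\mathrm D[Q\|P]=\hat{\boldsymbol\alpha}^T\boldsymbol K_S\hat{\boldsymbol\alpha}+\log|\boldsymbol A|-d,\qquad
\mathcal C(Q)\le\hat{\boldsymbol\alpha}^T\boldsymbol K_S\hat{\boldsymbol\alpha}+d.
$$

Thus (12) uses only quantities already computed for (1), and $\log|\boldsymbol A|$ is absent.

### 3.2 Sparse Greedy Approximation

The covariance has the same form, but $\boldsymbol\Pi$ vanishes outside an active set of size $k$. At most $k$ eigenvalues differ from one, so

$$
\mathrm{gen}(Q)\le\mathrm{emp}(Q)+C\sqrt{\frac{\hat{\boldsymbol\alpha}^T\boldsymbol K_S\hat{\boldsymbol\alpha}+k+\log(2/\delta)}n}.
$$

This holds however the active set was selected and however large the entries of $\boldsymbol\Pi$ are. The bound contains neither a log-determinant nor the term $\log\binom nk$ of a standard compression bound.

### 3.3 Exact Bayesian Inference

The exact posterior has $d\nu/d\gamma\propto\prod_iP(t_i\mid\boldsymbol h(\boldsymbol x_i)^T\boldsymbol w)$. It is log-concave for every log-concave noise model, including logit and probit noise. If $\bar{\boldsymbol y}$ and $\boldsymbol\Sigma_S$ are the exact posterior mean and covariance of $y(Z)$, then (12) holds with

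$$
\|\boldsymbol\mu\|^2=\bar{\boldsymbol y}^T\boldsymbol K_S^{-1}\bar{\boldsymbol y},\qquad d=n-\operatorname{tr}\boldsymbol K_S^{-1}\boldsymbol\Sigma_S.
$$

The marginal likelihood, which is needed to evaluate $\mathrm D[Q\|P]$, does not enter. The noise model need not be correct.

### 3.4 Selecting Kernel Weights

Seeger (2002, Section 5.1) asks for bounds that allow model selection over infinite hyperparameter sets. Our argument provides one for nonnegative combinations of $M$ fixed kernels. An additive cost of this kind was obtained for margin bounds, up to logarithms, by Srebro and Ben-David (2006).

**Corollary 5** *Let $K_{\boldsymbol\theta}=\sum_{l=1}^M\theta_lK_l$. With probability at least $1-\delta$, the bounds (11) and (12) hold simultaneously for all $\boldsymbol\theta\in[0,\infty)^M$ and all corresponding posteriors, with $M$ added to the numerator.*

The proof is at the end of Appendix A. No grid or prior over $\boldsymbol\theta$ is needed.

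## 4. Comparisons

We now show that Theorem 4 improves the order of the certificate, and that its main terms are necessary.

### 4.1 Comparison with Relative Entropy Bounds

The first example optimises each bound over the posterior, for the same prior. It uses thresholds, whose difficulty for PAC-Bayesian analysis was identified by Livni and Moran (2020).

**Proposition 6** *Let $K(x,x')=e^{-(x-x')^2/2}$ on $\mathbb R$, and fix $\delta$. There is a data distribution for which the following hold with probability tending to one.*

*(i) The error bound obtained from (1) is at least $1/(16\log n)$ for every $Q$, even if the logarithmic term in (1) is dropped.*

*(ii) The error bound obtained from (10) is $O(\log n/n)$ for some Gaussian $Q$.*

**Proof** Let $t$ be a fair sign, let $U$ be independent and uniform on $(0,1)$, and put $x=t\exp(-e^{1/U})$.

(i) Set $\varepsilon=1/(2\log n)$. Examples with $U\le\varepsilon$ have $|x|\le e^{-n^2}$. With probability tending to one, the sample contains at least $\varepsilon n/4$ of them with each label. Let $E$ be the event that $y$ correctly classifies at least one such example of each label. Under the prior,

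$$
P\{y(x)>0>y(x')\}=\frac{\arccos K(x,x')}{2\pi}\le\frac{|x-x'|}4,
$$

so $P(E)\le n^2e^{-n^2}$. If $Q(E)\le1/2$, then $\mathrm{emp}(Q)\ge\varepsilon/8$. Otherwise $\mathrm D[Q\|P]\ge\frac12\log(1/P(E))-\log2\ge n$ for large $n$, and the error bound is at least $1-1/e$.

(ii) Take $Z=\{-1,0,1\}$. Condition the prior on $y(0)=0$ and add the mean function

$$
2\sqrt{\log n}\,\big(K(x,1)-K(x,-1)\big)=4\sqrt{\log n}\;e^{-(x^2+1)/2}\sinh x.
$$

Then $(s_1,s_2,s_3)=(0,1,1)$ and $\|\boldsymbol\mu\|^2\le8\log n$. The predictive variance is $1-e^{-x^2}\le x^2$. At every example the error probability is therefore at most $\Phi(-4\sqrt{\log n}/e)\le1/n$. With $k=1$, the right side of (10) is $O(\log n)$. ∎

By the result of Foong et al. (2021) quoted in Section 1.2, part (i) covers every bound from the generic PAC-Bayesian theorem with this prior, including those of Maurer and Catoni.

There is also a gain for the Laplace method on a regular, well-specified task.

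**Proposition 7** *Let inputs be uniform on the circle, and let $K(x,x')=\sum_{l\in\mathbb Z}2^{-|l|}\cos(l(x-x'))$. Let targets follow the logit model with a fixed latent function $f_*$ in the RKHS. The Laplace posterior satisfies $\mathcal C(Q)=O_{\Pr}(\log n)$, while $\mathrm D[Q\|P]\ge c\log^2n$ with probability tending to one. The constants may depend on $f_*$.*

**Proof** Let $\phi$ be the Fourier feature map of $K$, and put

$$
T=I+n\,\mathrm E\,\phi\phi^T,\qquad \hat T=I+\sum_i\phi(x_i)\phi(x_i)^T,\qquad d_n=\operatorname{tr}(I-T^{-1}).
$$

The eigenvalues of $T$ are $1+n2^{-|l|}$. Hence $d_n=\Theta(\log n)$, and $\phi(x)^TT^{-1}\phi(x)=d_n/n$ for all $x$. The expected squared Hilbert–Schmidt norm of $T^{-1/2}(\hat T-T)T^{-1/2}$ is at most $d_n^2/n$. So $\hat T\succeq T/2$ with probability tending to one.

The mode $\hat f$ minimises $F(f)=\frac12\|f\|^2+\sum_i\log(1+e^{-t_if(x_i)})$. At $f_*$, the gradients of the summands are centred, which gives $\mathrm E\|T^{-1/2}\nabla F(f_*)\|^2\le\|f_*\|^2+d_n$.

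On the ellipsoid $\|T^{1/2}(f-f_*)\|^2\le n/d_n$ we have $\sup|f-f_*|\le1$, so $\nabla^2F\succeq cT$ there. Since $d_n=o(n/d_n)$, convexity places $\hat f$ inside the ellipsoid with probability tending to one, and $\|T^{1/2}(\hat f-f_*)\|^2=O_{\Pr}(d_n)$. In particular, $\|\boldsymbol\mu\|^2=\|\hat f\|^2=O_{\Pr}(\log n)$.

Apart from eigenvalues equal to one, the numbers $1/s_j$ are the eigenvalues of $H=\nabla^2F(\hat f)$. Since $H\preceq\hat T$, concavity gives $\mathrm E\,d\le\mathrm E\operatorname{tr}(I-\hat T^{-1})\le d_n$. This proves the first claim. Since $H\succeq cT$, at least a constant times $\log n$ of the $s_j$ are below $n^{-1/2}$. The second claim follows from (2). ∎

### 4.2 Lower Bounds

**Proposition 8** *Let inputs be uniform on $\{1,\dots,2n\}$, let all targets be $+1$, and let $0<b\le1/2$. In each of the following cases, every sample admits a posterior with $\mathrm{gen}(Q)-\mathrm{emp}(Q)\ge cb$.*

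*(i) $K(x,x')=\mathrm I_{\{x=x'\}}$, and $Q$ is Gaussian with $\boldsymbol\Sigma=\boldsymbol I$ and $\mathcal C(Q)\le nb^2$.*

*(ii) $K(x,x')=1+\mathrm I_{\{x=x'\}}$, and $Q$ is Gaussian with $\|\boldsymbol\mu\|\le1$ and $\mathcal C(Q)\le2+nb^2$.*

**Proof** Let $Z$ be the set of distinct training inputs, with $r=|Z|\le n$. At least half the input mass lies outside $Z$.

For (i), take $\nu=N(b\mathbf 1,\boldsymbol I)$. The error is $\Phi(-b)$ on $Z$ and $1/2$ elsewhere.

For (ii), take $y(Z)=\mathbf 1+(1-b)(\boldsymbol I-\mathbf 1\mathbf 1^T/r)\boldsymbol\xi$ with $\boldsymbol\xi\sim\gamma$. Then $\|\boldsymbol\mu\|^2=r/(r+1)$, $s_1=0$, and all other $s_j$ equal $(1-b)^2$. The error is constant on $Z$ and at most $\Phi(-1-b)$. Outside $Z$, the predictive mean is below one and the variance is above one, so the error is at least $\Phi(-1)$. ∎

Thus the order of (11) is attained by the mean term alone, and also by the covariance term alone.

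The logarithm in (10) cannot be omitted either, as the following version of a standard VC construction shows. Let $l\ge1$ be an integer with $n/l$ above a large constant, and put $N=\lceil4n/\log(n/l)\rceil$. Take uniform inputs on $Z=\{1,\dots,N\}$, targets $+1$, and $K(x,x')=\sum_{i=0}^{2l}(xx')^i$.

The number of unseen inputs has mean at least $Ne^{-2n/N}\ge8l$, and variance at most its mean. With probability at least $1/2$, there are therefore $l$ unseen inputs $z_1,\dots,z_l$. Let $Q$ be the point mass at a small positive multiple of $\prod_i(x-z_i)^2$. With $k=2l+1$, we have

$$
B_k\le1+\log(1/\delta),\qquad \mathrm{emp}(Q)=0,\qquad n\,\mathrm{gen}(Q)=nl/N\ge ck\log(n/k).
$$

This matches (10) at zero empirical error.

## 5. Discussion

For GP classifiers, the relative entropy overstates the cost of a concentrated posterior. Theorem 4 replaces the log-determinant by the effective dimension, for the same Gibbs classifier and under the same sampling assumption. For Gaussian posteriors, the factor-two argument of Seeger (2002, Section 1.3.1) transfers the bounds to the Bayes classifier.

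The improvement is one of order. The constant $C$ comes from empirical process inequalities and has not been optimised, so we claim no numerical gain at the sample sizes of Seeger's experiments. Nothing is lost by using the new bound, however. One can apply Theorem 4 and Maurer's bound, each with confidence parameter $\delta/2$, and report the smaller value. Since $4\sqrt n\le n+1$ for $n\ge14$, the result is then never worse than (1).

### 5.1 Future Work

A version of Lemma 9 below with small explicit constants would make (10) usable in practice; Lemmas 2 and 3 are already explicit. Corollary 5 does not cover parameters, such as length scales, which enter the kernel nonlinearly. We also leave open the removal of the factor two for the Bayes classifier.

## Appendix A. Proof of Theorem 1

For $0\le\beta<1$, we use the function of Catoni (2007),

$$
\Delta_\beta(q,p)=q\log(1-\beta)-\log(1-\beta p).
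$$

It is jointly convex and nondecreasing in $p$. For a $\{0,1\}$-valued function $f$ of an example $z=(\boldsymbol x,t)$, let $p_f$ be its mean and $\hat p_f$ its sample mean.

### A.1 An Exponential Moment for VC Classes

The next lemma is an exponential-moment form of the relative deviation bounds for VC classes (compare Li et al., 2001). This form is what preserves the coefficient one in (5).

**Lemma 9** *Let $\mathcal F$ be a countable class of VC dimension at most $v$, where $v\ge1$. Let $j\ge1$ be an integer with $(j+1)v\le n$, and put $\beta=\sqrt{jv/n}$. Then*

$$
\mathrm E_S\sup_{f\in\mathcal F}e^{n\Delta_\beta(\hat p_f,p_f)}\le(j+2)^{Cv}.
$$

We use three published results.

- **Haussler (1995).** Under any probability measure, $\mathcal F$ has an $L^1$ $\varepsilon$-cover consisting of at most $e(v+1)(2e/\varepsilon)^v$ of its members, for $0<\varepsilon\le1$.
- **Giné and Guillou (2001, Proposition 2.1), with symmetrisation.** Consider a countable class of functions $u$ with $|u|\le1$ and $\mathrm Eu^2\le\sigma^2\le1$. Suppose its $L^2$ covering numbers are at most $(6/\eta)^{2v}$ for all probability measures and $0<\eta<1$. Then
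$$
\mathrm E\sup_u\Big|\sum_i(u(z_i)-\mathrm Eu)\Big|\le C\Big(\sqrt{nv\sigma^2\log(6/\sigma)}+v\log(6/\sigma)\Big).
$$
- **Bousquet (2002).** For a countable class of centred functions $g$ with $|g|\le1$ and variances at most $\sigma^2$, the variable $Y=\sup_g\sum_ig(z_i)$ satisfies, for $\tau\ge0$,
$$
\log\mathrm Ee^{\tau(Y-\mathrm EY)}\le(n\sigma^2+2\mathrm EY)(e^\tau-1-\tau).
$$

**Proof of Lemma 9** Write

$$
\ell(f)=e^{n\Delta_\beta(\hat p_f,p_f)}=\prod_{i=1}^n\frac{1-\beta f(z_i)}{1-\beta p_f}.
$$

*Case $\beta\le1/2$.* Put $\lambda=-\log(1-\beta)\le2\beta$ and $\varepsilon=1/(j+2)$. Cover $\mathcal F$ by $(j+2)^{Cv}$ balls of radius $\varepsilon$ in $L^1$ of the data distribution. It suffices to treat one ball, with centre $f_0$.

Let $\mathrm E_0$ denote expectation when the data distribution is reweighted by $(1-\beta f_0)/(1-\beta p_{f_0})$. This weight is at most $2$, and

$$
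\mathrm E\sup_f\ell(f)=\mathrm E_0\sup_f\frac{\ell(f)}{\ell(f_0)}.
$$

For $u=f_0-f$ we have $\mathrm E_0u^2\le2\varepsilon$ and $\mathrm E_0e^{\lambda u}=(1-\beta p_f)/(1-\beta p_{f_0})$. By Jensen's inequality,

$$
\log\frac{\ell(f)}{\ell(f_0)}=\lambda\sum_iu(z_i)-n\log\mathrm E_0e^{\lambda u}\le\lambda Y,\qquad Y=\sup_u\sum_i(u(z_i)-\mathrm E_0u).
$$

Apply Bousquet's inequality to the functions $(u-\mathrm E_0u)/2$ with $\tau=2\lambda\le2\log2$. In this range $e^\tau-1-\tau\le\tau^2$, so

$$
\log\mathrm E_0e^{\lambda Y}\le\lambda\mathrm E_0Y+4\lambda^2(n\varepsilon/2+\mathrm E_0Y)\le10\beta\,\mathrm E_0Y+8n\beta^2\varepsilon.
$$

Haussler's bound supplies the covering condition of Giné and Guillou, because squared $L^2$ distances between binary functions equal $L^1$ distances. Hence

$$
\mathrm E_0Y\le C\big(\sqrt{nv\varepsilon\log(j+2)}+v\log(j+2)\big).
$$

Since $n\beta^2\varepsilon\le v$, we conclude that $\log\mathrm E_0e^{\lambda Y}\le Cv\log(j+2)$.

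*Case $\beta>1/2$.* Now $n/v<4j$ and $1-\beta\ge(1-\beta^2)/2\ge v/(2n)$. Following Devroye (1982), take a much larger independent sample, of size $N=\lceil2n^3/v^2\rceil$. Let $p'_f$ be the mean on this sample and $\bar p_f$ the mean on the pooled sample.

We have $p'_f-\bar p_f\le n/N$ and $0\le\partial_p\Delta_\beta\le2n/v$. As $e^{n\Delta_\beta}$ is convex in $p$, Jensen's inequality gives

$$
\mathrm E\sup_f\ell(f)\le\mathrm E\sup_fe^{n\Delta_\beta(\hat p_f,p'_f)}\le e^v\,\mathrm E\sup_fe^{n\Delta_\beta(\hat p_f,\bar p_f)}.
$$

Condition on the pooled sample, so that $S$ is a uniformly random subset of $n$ of its positions. By Sauer's lemma, $\mathcal F$ has at most $(e(n+N)/v)^v\le(j+2)^{Cv}$ restrictions to the pooled sample. For each restriction, Maclaurin's inequality gives $\mathrm E\prod_{i\le n}(1-\beta f(z_i))\le(1-\beta\bar p_f)^n$. Summing over the restrictions completes the proof. ∎

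### A.2 The Change of Measure

For $\boldsymbol\omega\in\Omega^m$, write $y_i=y(\cdot,\omega_i)$. Let $\mathcal F_{\boldsymbol\omega}$ consist of the indicators of the sets

$$
\Big\{(\boldsymbol x,t):\ t\sum_{i=1}^ma_iy_i(\boldsymbol x)\le b\Big\},\qquad \boldsymbol a\in\mathbb Q^m,\ b\in\mathbb Q.
$$

Its VC dimension is at most $v=m+1$. For real $\boldsymbol a$, the loss of $\sum_ia_iy_i$ is a pointwise limit of members of this class: take rational $b\downarrow0$ and rational coefficients within $o(b)$ of $\boldsymbol a$. Therefore the supremum in Lemma 9, which we denote by $H_{m,j}(S,\boldsymbol\omega)$, also dominates the value at each such loss.

Note that $\sum_{m,j\ge1}(j+2)^{-2m}<1$. Lemma 9, Fubini's theorem and Markov's inequality thus give an event of probability at least $1-\delta$ on which

$$
\mathrm E_{\boldsymbol\omega\sim P^m}H_{m,j}\le(j+2)^{Cv}/\delta\qquad\text{for all }m,j\ge1\text{ with }(j+1)v\le n. \tag{14}
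$$

This event does not refer to any posterior. Fix $S$ in it.

Let $Q$ be a posterior with $\mathrm D_m[Q]<\infty$, and let $\Lambda$ be the density of the matrix (3) with respect to $\gamma$. Let $\boldsymbol G(\boldsymbol\omega)$ have as columns the whitened values of $y_1,\dots,y_m$ on $Z$. Define

$$
d\tilde Q=\Lambda(\boldsymbol G(\boldsymbol\omega))\,dP^m.
$$

Then $\mathrm D[\tilde Q\|P^m]=\mathrm D_m[Q]$. Given $\boldsymbol\omega\sim\tilde Q$, draw $\boldsymbol a$ from its conditional law given $\boldsymbol G$ in (3). The residuals $y_i^\perp$ remain independent copies of $y^\perp$, independent of $(\boldsymbol G,\boldsymbol a)$. Since $\boldsymbol G\boldsymbol a\sim\nu$ and $\|\boldsymbol a\|=1$, the function

$$
\sum_ia_iy_i=\boldsymbol h^T\boldsymbol G\boldsymbol a+\sum_ia_iy_i^\perp
$$

has law exactly $Q$.

Convexity of $\Delta_\beta$, followed by the duality inequality for relative entropy (Seeger, 2002, Equation 25), gives

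$$
n\Delta_\beta(\mathrm{emp}(Q),\mathrm{gen}(Q))\le\mathrm E_{\tilde Q}\log H_{m,j}\le\mathrm D_m[Q]+\log\mathrm E_{P^m}H_{m,j}.
$$

By (14), with $\beta=\sqrt{jv/n}$,

$$
n\Delta_\beta(\mathrm{emp}(Q),\mathrm{gen}(Q))\le B+Cv\log(j+2). \tag{15}
$$

Call $j$ *admissible* if $j=0$ or $(j+1)v\le n$. Inequality (15) holds for all admissible $j$, trivially so for $j=0$.

### A.3 The Choice of $\beta$

*Proof of (6).* Take $j=\lfloor B/v\rfloor+1$, so that $B\le jv\le B+v$. If $jv>n/4$, then (6) is trivial for a suitable $C$. Otherwise $j$ is admissible and $\beta\le1/2$, so $\Delta_\beta(q,p)\ge\beta(p-q)-\beta^2$. The right side of (15) is at most $Cjv=Cn\beta^2$. Hence $\mathrm{gen}(Q)-\mathrm{emp}(Q)\le C\beta$.

*Proof of (5).* Put $q=\mathrm{emp}(Q)$ and $p=\min\{\mathrm{gen}(Q),1/2\}$, and assume $q<p$. By monotonicity, (15) also bounds $\varphi(\beta)=n\Delta_\beta(q,p)$. Set

$$
\beta_*=\frac{p-q}{p(1-q)}\in(0,1],\qquad X=n\,\mathrm D^+_{\rm Ber}[q\|p].
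$$

Substitution gives $\varphi(\beta_*)=X$, by continuity if $q=0$. Since $p\le1/2$, for $\beta<\beta_*$ we have

$$
\varphi'(\beta)=n\,\frac{p(1-q)}{1-\beta p}\cdot\frac{\beta_*-\beta}{1-\beta}\le n\beta_*.
$$

Choose the largest admissible $j$ with $jv\le n\beta_*^2$. For the corresponding $\beta$, we get $X-\varphi(\beta)\le n(\beta_*^2-\beta^2)\le2v$. Therefore

$$
X\le B+Cv\log(2+n\beta_*^2/v). \tag{16}
$$

Using $\beta_*\le1$ gives the second entry of the minimum in (4).

For the first entry, let $q>0$. The inequalities $X\ge n(p-q)^2/(2p)$ and $\beta_*\le2(p-q)/p$ imply $n\beta_*^2\le8X/q$. With $x=X/v$ and $b=B/v$, (16) becomes

$$
x\le b+C\log(2+8x/q).
$$

Since $C\log(2+8x)\le x/2+C'$, it follows that $x\le2b+C''\log(e/q)\le C'''(1+b)/q$. Substituting this back into the logarithm gives $x\le b+C\log(2+(1+b)/q)$, with a larger $C$.

We have shown that $X\le B+C\,R(v,B,q)$. Finally, $R(v,B,q)\le2R(m,B,q)$ for $v=m+1$. This proves Theorem 1. ∎

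**Proof of Corollary 5** Realise independent processes $y^{(1)},\dots,y^{(M)}$ with kernels $K_l$ on one space $(\Omega,P)$. Every prior $K_{\boldsymbol\theta}$ is then realised on this same space by $\sum_l\sqrt{\theta_l}\,y^{(l)}$. Replace $\mathcal F_{\boldsymbol\omega}$ by the indicators of

$$
t\sum_{i,l}a_i\,c_l\,y^{(l)}(\boldsymbol x,\omega_i)\le b
$$

with rational parameters. For each example, membership is decided by one quadratic inequality in $m+M+1$ parameters. Such a class has VC dimension at most a universal constant times the number of parameters (Goldberg and Jerrum, 1995).

Sections A.2 and A.3 therefore apply with $v=\lceil C(m+M)\rceil$, and the event (14) does not depend on $\boldsymbol\theta$. They give (6) with $m+M$ in place of $m$, where $\mathrm D_m[Q]$ is computed for $K_{\boldsymbol\theta}$. The proofs of (11) and (12) are unchanged. ∎

## Appendix B. Notation

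The symbol $\gamma$ denotes the standard normal law on the vector or matrix space at hand, and $\Phi$ is its one-dimensional distribution function. We write $\mathrm D[\cdot\|\cdot]$ for relative entropy, $|\boldsymbol A|$ for a determinant, $\preceq$ for the positive semidefinite order and $\mathbf 1$ for the vector of ones. The matrix $\boldsymbol K_S$ is the kernel matrix of the training inputs. Logarithms are natural, and $O_{\Pr}$ denotes order in probability. The positive constants $c,C$ may change between occurrences and are universal, except in Proposition 7.
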